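# Quantum Monte Carlo Tree Search with Coherence Across Leaves: A Polynomial Speedup on Rollout-Guided Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum Monte Carlo tree search model of Hu, Hu and Zhou, each of the $L$ leaves of a game tree has its own oracle, and each query goes to a classically chosen leaf. Their algorithm, QMCTS, estimates the leaves separately. We show that every algorithm of this kind can be polynomially suboptimal. On complete $b$-ary trees with $b$ fixed, we exhibit a class of instances with root gap $\Theta(\Delta)$, where $\Delta\le L^{-1/2}$, in which subtree averages faintly indicate the best moves. On this class, QMCTS guarantees $\widetilde O(L/\Delta)$ queries. Every algorithm that keeps separate quantum registers for the leaves needs $\Omega(L^{\omega_b}/\Delta)$ queries, where $\omega_2=0.753\ldots$ and $\omega_b\to1$ as $b\to\infty$. We give an algorithm that passes one qubit through many leaf oracles before measuring it. It is correct on all instances and uses $\widetilde O(\sqrt L/\Delta)$ queries on this class, which is optimal up to logarithmic factors. Conversely, for rotation oracles, any $T$-query algorithm can be simulated to constant total variation error with separate registers and $O(T\sqrt L)$ queries. Our separation shows that the exponent $1/2$ in this simulation is best possible.

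## 1. Introduction

Fixed-confidence Monte Carlo tree search (MCTS) asks for a nearly optimal first move in a MAX–MIN tree whose leaves can only be evaluated with noise (Kaufmann and Koolen 2017). Hu et al. (2026) gave each leaf a quantum oracle and proposed the QMCTS algorithm. It reduces the cost of a leaf with gap $\Delta$ from about $1/\Delta^2$ to about $1/\Delta$. Their lower bound matches this when every leaf is pivotal. For general trees they leave a gap, which they attribute to the cost of finding the pivotal leaves.

QMCTS is designed around lazy measurement: it queries a leaf many times before it measures. However, no quantum state ever passes from one leaf to another. We call algorithms with this property *leafwise*. The restriction looks harmless, because the leaf index is classical and so Grover search over the leaves is unavailable. This leads to our question: *how much can be gained by postponing measurement across leaves?*

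An answer must overcome three difficulties.

- **Sums versus extrema.** Composing leaf oracles adds their angles. A MAX–MIN tree has no averaging nodes, and a sum of leaves does not in general determine the best move.
- **Pruning with side information.** If sums point toward good moves, then single leaves also leak information about those moves. A lower bound must control this leakage at all levels, since losing a constant factor per level changes the exponent.
- **Adaptivity.** To limit the gain, we must simulate algorithms whose allocation of queries depends on their measurement outcomes.

The source of the speedup is as follows. Suppose $n$ leaves have angles $\pi/4\pm\Delta$, and we want their average to precision about $\Delta/\sqrt n$. A leafwise algorithm must in effect read a constant fraction of the leaves, at total cost $n/\Delta$. One qubit sent through all $n$ oracles accumulates the sum of the angles, and about $n+\sqrt n/\Delta$ queries suffice. In a complete tree, the second term is also the cost of checking one strategy in a subtree with $n$ leaves. Averages that are too faint to help a leafwise search can therefore order the moves at little extra cost.

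Our contributions are the following.

- We give an algorithm, RQMCTS, that is correct on every instance and is never more than a constant factor worse than QMCTS. On complete trees, we bound its cost for instances that are *guided* by subtree averages (Theorems 1 and 2).
- For each fixed branching factor $b$, we give a class of guided instances with gap $\Theta(\Delta)$, where $\epsilon\le\Delta\le L^{-1/2}$, on which RQMCTS uses a nearly optimal $\widetilde O(\sqrt L/\Delta)$ queries. Every leafwise algorithm needs $\Omega(L^{\omega_b}/\Delta)$ queries on this class, where $\omega_b$ is the Saks–Wigderson exponent (Theorems 3 and 4, Corollary 1).
- For rotation oracles and constant error, we show that coherence across leaves saves at most a factor $O(\sqrt L)$ on any tree (Theorem 5). Since $\omega_b\to1$, no smaller exponent is possible.

The speedup is for a class of instances. We do not claim a worst-case speedup over all instances.

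Two lines of work are closest to ours.

**Game-Tree Search.** With perfect move ordering, alpha–beta search reads $\Theta(\sqrt L)$ leaves of a complete tree (Knuth and Moore 1975). Without move ordering, randomized evaluation costs $\Theta(L^{\omega_b})$ (Saks and Wigderson 1986, Santha 1995). Our hard instances extend their distribution, and our lower bound recovers their recursion in the presence of side information. Ranking moves by average outcome is a classical heuristic (Abramson 1990).

Known quantum algorithms reach $L^{1/2+o(1)}$ by querying the leaves in superposition (Farhi et al. 2008, Cleve et al. 2008). Superposed access is also used for stochastic games by Raat et al. (2026) and for rollouts by Shukla (2026). We use only the per-leaf oracles of Hu et al. (2026). Their lower bound perturbs bounded blocks of leaves and applies to all algorithms, so it cannot separate the two kinds of algorithm studied here.

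**Quantum Sensor Networks.** Entanglement improves the estimation of the average of $n$ phases by a factor $\sqrt n$, and this is optimal for that task (Eldredge et al. 2018, Proctor et al. 2018). A single probe used sequentially can replace an entangled one (Giovannetti et al. 2006). Our averaging subroutine combines these facts with multiscale phase estimation (Kitaev 1995, Kimmel et al. 2015), and we claim no novelty for it. What we add is that almost the same gain arises in a problem defined only by maxima and minima, and that the square-root limit holds for every adaptive decision task.

## 2. Quantum Monte Carlo Tree Search

This section fixes the query model and defines leafwise algorithms and guided instances.

### 2.1. Preliminaries on Quantum Computing

Let
$$R(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
Then $R(\theta)R(\theta')=R(\theta+\theta')$ and $\|R(\theta)-R(\theta')\|\le|\theta-\theta'|$. In the state $R(\theta)|0\rangle$, the Pauli observables $Z$ and $X$ have expectations $\cos2\theta$ and $\sin2\theta$.

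An *instrument* is a general quantum operation with finitely many classical outcomes. Gates, measurements, coin tosses and the addition of ancillas are all instruments. We write $\mathrm{TV}$ for total variation distance.

### 2.2. Problem Formulation

Let $\mathcal T$ be a game tree with $L$ leaves. Its root $s_0$ is a MAX node with at least two children. Set $\kappa_s=1$ at MAX nodes and $\kappa_s=-1$ at MIN nodes.

An instance $\mu$ gives each leaf a mean $\mu_\ell=\sin^2\theta_\ell$, with $\theta_\ell\in(0,\pi/2)$. Let $V_s$ be the minimax value of node $s$. Let $\Delta_\star$ be the difference between the two largest values of root moves.

**Definition 1 (Quantum oracle model).** Leaf $\ell$ has the oracle $U_\ell=R(\theta_\ell)$. At each step, an algorithm uses its classical history to choose one of three actions:

1. apply an instrument that does not depend on $\mu$;
2. choose a leaf $\ell$ and apply $U_\ell$ or $U_\ell^\dagger$, possibly controlled, at the cost of one query;
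3. stop and output a move $\widehat s$.

It never takes infinitely many consecutive steps without a query. Let $\tau$ be its number of queries. The algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops almost surely and $\mathbb P(V_{s_0}-V_{\widehat s}>\epsilon)\le\delta$. A *$T$-query algorithm* makes at most $T$ queries along every history.

Hu et al. (2026) specify only the state $U_\ell|0\rangle$. Our lower bounds apply in particular to algorithms that must handle every unitary completion. Our algorithm also extends to every completion (Appendix A.1). Theorem 5 is stated for the rotations above.

**Definition 2 (Leafwise algorithm).** An algorithm is *leafwise* if its workspace consists of one register per leaf, initially in a product state, and each step acts on a single register. Queries to $U_\ell$, including their controls, act on register $\ell$.

A leafwise algorithm has unrestricted classical control. It may suspend an unmeasured computation on one leaf and resume it later. QMCTS, CMCTS and Hybrid MCTS of Hu et al. (2026) are leafwise. So is any classical search rule that calls quantum estimators of single leaves.

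Let $L_s$ be the number of leaves below $s$. The *rollout value* of $s$ is
$$\rho_s=\frac1{L_s}\sum_{\ell\text{ below }s}\theta_\ell .$$
In a complete tree, this is the expected angle reached by uniformly random play from $s$.

**Definition 3 (Guided instance).** Let $\gamma>0$ and $1\le m<L$. An instance is *$(\gamma,m)$-guided* if the following holds at every node $s$ with $L_s>m$. Each child $c$ with $V_c\ne V_s$ has a sibling $c'$ such that
$$\kappa_s(\rho_{c'}-\rho_c)\ge\gamma/\sqrt{L_s}.$$

The required advantage is only as large as the typical fluctuation of an average of $L_s$ independent terms of size $\gamma$.

## 3. Quantum Algorithm and Query Complexity Analysis

We first describe the algorithm and then state the upper and lower bounds. The proofs are in the appendices.

### 3.1. Quantum Algorithm Design

We use two estimators. The first is standard quantum Monte Carlo estimation (Brassard et al. 2002; Hu et al. 2026, Lemma 1). Throughout, $\alpha\in(0,1)$ and $\eta\in(0,1/2)$.

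**Lemma 1.** *There is a procedure $\mathrm{QMC}(\ell,\alpha,\eta)$ that estimates $\mu_\ell$ within $\alpha$ with probability at least $1-\eta$. It makes $O(\alpha^{-1}\log(1/\eta))$ queries, all to leaf $\ell$.*

The second estimator is the only part of our algorithm that is not leafwise.

**Lemma 2.** *There is a one-qubit procedure $\mathrm{Rollout}(s,\alpha,\eta)$ that estimates $\rho_s$ within $\alpha$ with probability at least $1-\eta$. Its number of queries is*
$$O\!\left(\Big(L_s\log(2L_s)+\frac1\alpha\Big)\log\frac{2L_s}{\alpha\eta}\right).$$

Each iteration uses rollouts to propose a root move, a MAX strategy that supports it, and a MIN strategy against each rival move. It then checks these strategies with QMC. Restricting MAX can only lower a value, and restricting MIN can only raise it. Misleading rollouts therefore cost queries but do not affect correctness.

**Algorithm 1: Rollout QMCTS (RQMCTS)**

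*Input:* a tree with $|\mathcal T|$ nodes, $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, and a cutoff $1\le m<L$.

Run the loop below and QMCTS with parameters $(\epsilon,\delta/2)$ on separate workspaces, alternating their queries. Return the first answer produced.

For $r=1,2,\ldots$:

1. Set $\gamma_r=2^{-r}$, $\alpha_r=\gamma_r/4$ and $\eta_r=\delta/(8|\mathcal T|r^2)$.
2. Define $\mathrm{Choose}(s)$ as follows. Compute $\widehat\rho_c=\mathrm{Rollout}(c,\alpha_r/\sqrt{L_s},\eta_r)$ for each child $c$ of $s$, and return a child maximizing $\kappa_s\widehat\rho_c$.
3. Set $\widehat s=\mathrm{Choose}(s_0)$.
4. Prune a fresh copy of $\mathcal T$ from the top down. In the subtree of $\widehat s$, keep only the child $\mathrm{Choose}(s)$ at each retained MAX node $s$ with $L_s>m$. In the subtrees of the other root moves, do the same at MIN nodes.
5. Run $\mathrm{QMC}(\ell,\alpha_r,\eta_r)$ on each retained leaf. Propagate the estimates through the pruned tree to obtain $\widehat V$.
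6. If $\widehat V_{\widehat s}-\widehat V_s\ge2\alpha_r-\epsilon$ for every other root move $s$, return $\widehat s$.

The algorithm does not need to know $\gamma$ or $\Delta_\star$.

### 3.2. Query Complexity Analysis

We begin with the upper bounds.

**Theorem 1.** *On every tree, RQMCTS is $(\epsilon,\delta)$-correct. It makes at most $2\tau'+1$ queries, where $\tau'$ is the number that its copy of QMCTS would make alone.*

Let $\mathcal T_{b,d}$ be the complete $b$-ary tree of depth $d$ with alternating MAX and MIN levels, so that $L=b^d$. From here on, $b\ge2$ is fixed and implicit constants may depend on it. The notation $\widetilde O$ hides factors polylogarithmic in $L$, $1/\delta$ and the inverse gap.

**Theorem 2.** *On every $(\gamma,m)$-guided instance of $\mathcal T_{b,d}$, with probability at least $1-\delta$, RQMCTS with cutoff $m$ makes*
$$\widetilde O\!\left(L+\frac{\sqrt{mL}}{g}\right)$$
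*queries, where $g=\min\{\gamma,\max\{\Delta_\star,\epsilon\}\}$.*

For the lower bounds, define
$$\lambda=\frac{b-1+\sqrt{b^2+14b+1}}4,\qquad \omega_b=\log_b\lambda .$$
Then
$$\lambda=\frac{b-1}2+\frac b\lambda,\qquad \max\{\sqrt b,\,b/2\}<\lambda<b. \tag{1}$$
In particular, $\omega_b>1/2$, $\omega_2=0.753\ldots$, and $\omega_b\to1$. Set
$$h_0=\left\lceil\frac{9\ln d}{\ln(b/\lambda)}\right\rceil,\qquad m_d=b^{h_0}=(\log L)^{O(1)}.$$

For $\Delta\in(0,1/2]$, let $\mathcal I_{d,\Delta}$ be the class of $(\Delta,m_d)$-guided instances of $\mathcal T_{b,d}$ that have all angles in $\{\pi/4\pm\Delta\}$ and a unique optimal root move. Their root gap is $\Delta_\star=\sin2\Delta\in(\Delta,2\Delta]$.

**Theorem 3.** *There is a constant $C_b$ with the following property. For all $d$ sufficiently large in terms of $b$, and all $\Delta\in(0,1/2]$, there is a distribution on $\mathcal I_{d,\Delta}$ under which every leafwise $T$-query algorithm returns the optimal move with probability at most*
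$$\frac1b+C_b\left(\frac{\Delta T}{L^{\omega_b}}+\frac1d\right).$$

Thus a leafwise algorithm with $o(L^{\omega_b}/\Delta)$ queries does asymptotically no better than guessing, even if it knows the distribution. The exponent is sharp for this task. One can run the randomized pruning algorithm of Saks and Wigderson (1986), which reads $O(L^{\omega_b})$ leaves in expectation, and read each leaf with QMC.

The next bound applies to all algorithms.

**Theorem 4.** *Let $d$ and $\Delta$ be as in Theorem 3, and let $\epsilon\le\Delta$. There is an instance in $\mathcal I_{d,\Delta}$ on which every $(\epsilon,\delta)$-correct algorithm satisfies, for all $T$,*
$$\mathbb P(\tau\le T)\le2\delta+\frac{2b^2\Delta T}{\sqrt L}.$$

**Corollary 1.** *Let $d$ be sufficiently large, $\delta\le1/8$, and $\epsilon\le\Delta\le L^{-1/2}$.*

1. *RQMCTS with cutoff $m_d$ makes $\widetilde O(\sqrt L/\Delta)$ queries with probability at least $1-\delta$ on every instance in $\mathcal I_{d,\Delta}$.*
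2. *Every $(\epsilon,\delta)$-correct algorithm makes $\Omega(\sqrt L/\Delta)$ queries with probability at least $1/4$ on some instance in $\mathcal I_{d,\Delta}$.*
3. *Every $(\epsilon,\delta)$-correct leafwise algorithm makes $\Omega(L^{\omega_b}/\Delta)$ queries with probability at least $1/4$ on some instance in $\mathcal I_{d,\Delta}$.*

In the notation of Hu et al. (2026), every leaf of these instances has effective gap $d_{\ell,\epsilon}=\sin2\Delta$. The bounds compare as follows.

| Method | Queries on $\mathcal I_{d,\Delta}$, for $\epsilon\le\Delta\le L^{-1/2}$ |
|---|---|
| CMCTS guarantee | $\widetilde O(L/\Delta^2)$ |
| QMCTS guarantee | $\widetilde O(L/\Delta)$ |
| Any leafwise algorithm | $\Omega(L^{\omega_b}/\Delta)$ |
| RQMCTS | $\widetilde O(\sqrt L/\Delta)$ |
| Any algorithm | $\Omega(\sqrt L/\Delta)$ |

Our last theorem limits all separations of this kind. It does not use the tree structure.

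**Theorem 5.** *In the model of Definition 1, let $A$ be any $T$-query algorithm and let $\eta\in(0,1)$. There is a leafwise algorithm that makes at most*
$$30\,T\sqrt{\min\{L,T\}/\eta}$$
*queries and whose output distribution is within total variation distance $\eta$ of that of $A$ on every instance.*

The exponent $1/2$ on $\min\{L,T\}$ cannot be replaced by a smaller constant. To see this, take $\epsilon=\Delta=L^{-1/2}$ and $\delta=1/16$. RQMCTS, truncated at some $T=\widetilde O(L)$, succeeds on $\mathcal I_{d,\Delta}$ with probability at least $7/8$. By Theorem 3, a leafwise simulation with $\eta=1/8$ needs $\Omega(L^{\omega_b+1/2})$ queries. The overhead is therefore at least $L^{\omega_b-1/2-o(1)}$, and $\omega_b\to1$.

Theorem 5 also has a fixed-confidence form. Suppose $A$ is $(\epsilon,\delta)$-correct and, on some class of instances, stops within $T$ queries with probability at least $1-\delta$. Simulate its truncation with $\eta=\delta$, and run QMCTS if the simulated run is cut off. The result is leafwise and $(\epsilon,3\delta)$-correct. On the same class, it makes $O(T\sqrt{L/\delta})$ queries with probability at least $1-2\delta$.

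**Technical Novelty.** Theorem 3 rests on two steps. First, on two-valued instances, we simulate any leafwise algorithm exactly by a classical decision tree that reads at most $2\Delta T$ leaves in expectation. Second, we prove a Saks–Wigderson recursion that tolerates weak hints about node values. Each comparison in that proof changes the hints along a single path, which keeps the loss per level at $e^{2/d}$. For Theorem 5, we replace true angles by estimates with symmetric errors, so first-order effects cancel. We make the replacements in the order in which the algorithm needs them, which handles adaptivity without a logarithmic loss.

## 4. Conclusion and Limitations

Per-leaf oracles allow more than faster estimation of single leaves. On the guided instances above, carrying one qubit across leaves reduces the cost of finding the relevant leaves to roughly the cost of checking them. At constant error, the largest possible gain from such coherence has exponent exactly $1/2$ in $L$.

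The results have three limitations. First, the full speedup requires guided instances and $\Delta\le L^{-1/2}$. Second, the separation is asymptotic. We have not optimized the logarithmic factors ($m_d$ is about $d^{37}$ for $b=2$), and we report no experiments. Third, a rollout at the root keeps its qubit coherent for about $\sqrt L/\Delta$ queries, compared with about $1/\Delta$ for QMC. It remains open to determine the complexity when at most $k$ distinct leaves may be queried between complete measurements.

## Appendix A. Query Complexity Analysis

### A.1. Proof of Lemma 2

For a multiset $A$ of leaves, let $\Theta_A=\sum_{\ell\in A}\theta_\ell$. Applying the oracles of $A$ to one qubit prepares $R(\Theta_A)|0\rangle$ with $|A|$ queries. By Hoeffding's inequality, $O(\log(1/\eta'))$ measurements of $Z$ and $X$ determine $\Theta_A$ modulo $\pi$ within $1/8$, except with probability $\eta'$.

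Let $S$ be the set of $n=L_s$ leaves below $s$. Let $J\ge0$ be the least integer with $2^Jn\ge1/\alpha$. We measure the following multisets:

- all sets in a balanced binary splitting of $S$ down to singletons;
- the multisets consisting of $2^j$ copies of $S$, for $1\le j\le J$.

There are at most $2n+J$ of them, and their total size is $O(n\log(2n)+1/\alpha)$. Taking $\eta'=\eta/(2n+J)$ gives the stated cost. With probability at least $1-\eta$, all measured residues are accurate.

We now recover each real number $\Theta_A$ within $1/8$, working from small multisets to large ones. For a singleton, take the representative of the measured residue closest to $\pi/4$. This is the accurate one, because $\pi/4+1/8<\pi/2$.

Every other multiset is the sum of two earlier ones. The sum of their estimates is within $1/4$ of $\Theta_A$, and hence within $3/8$ of the accurate representative. So we take the representative closest to that sum. Dividing the final estimate by $2^Jn$ gives $\rho_s$ within $\alpha$. ∎

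For an arbitrary unitary completion of $U_\ell|0\rangle$, we have $U_\ell ZU_\ell^\dagger Z=R(2\theta_\ell)$. Using this operator for multisets of size at least two gives $\Theta_A$ modulo $\pi/2$ at twice the cost. The proof is unchanged, because $3/8<\pi/4$.

### A.2. Proof of Theorem 1

Let $\mathcal G$ be the event that every Rollout and QMC estimate in the loop meets its precision. Each iteration computes at most $2|\mathcal T|$ estimates. Hence
$$\mathbb P(\mathcal G^c)\le\sum_{r\ge1}2|\mathcal T|\eta_r<\delta/2.$$

Let $V^r$ denote the true values in the pruned tree of iteration $r$. By monotonicity, $V^r_{\widehat s}\le V_{\widehat s}$, and $V^r_s\ge V_s$ for every other root move $s$. Maxima and minima do not increase uniform errors, so $|\widehat V-V^r|\le\alpha_r$ on $\mathcal G$. If the loop returns $\widehat s$ on $\mathcal G$, then every other root move satisfies
$$V_s-V_{\widehat s}\le\widehat V_s-\widehat V_{\widehat s}+2\alpha_r\le\epsilon .$$

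The copy of QMCTS always stops and errs with probability at most $\delta/2$ (Hu et al. 2026, Theorem 1 and its proof). A union bound gives correctness. The query bound follows from the alternation. ∎

### A.3. Proof of Theorem 2

Work on $\mathcal G$ and suppose $\gamma_r\le g$. Since $2\alpha_r<\gamma$, Definition 3 shows that $\mathrm{Choose}$ always returns an optimal child. So $\widehat s$ is optimal, and pruning preserves the values of all retained nodes. Since $4\alpha_r\le\Delta_\star+\epsilon$, every other root move satisfies
$$\widehat V_{\widehat s}-\widehat V_s\ge\Delta_\star-2\alpha_r\ge2\alpha_r-\epsilon .$$
The loop therefore stops by the first iteration with $\gamma_r\le g$.

Let $j_\ast$ be the least depth with $b^{d-j_\ast}\le m$. Between depths $1$ and $j_\ast$, each root subtree branches only at alternate levels. So at most $b^{1+j/2}$ nodes are retained at each depth $j\le j_\ast$.

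By Lemma 2, one call to $\mathrm{Choose}$ at depth $j$ costs $\widetilde O(b^{d-j}+b^{(d-j)/2}/\gamma_r)$. All calls at one depth therefore cost $\widetilde O(L+\sqrt L/\gamma_r)$. The number of retained leaves is at most
$$b^{1+j_\ast/2}\,b^{d-j_\ast}\le b\sqrt{mL}.$$
Iteration $r$ thus costs $\widetilde O(L+\sqrt{mL}/\gamma_r)$. Summing over the $O(\log(2/g))$ iterations and doubling for the alternation proves the theorem. ∎

## Appendix B. Query Complexity Lower Bounds

In this appendix, a vector $x\in\{\pm1\}^L$ denotes the instance with angles $\theta_\ell=\pi/4+\Delta x_\ell$. A $T$-query algorithm has a finite tree of histories, by König's lemma. Let $P_x$ be the law of its final history on instance $x$.

### B.1. From Leafwise Algorithms to Decision Trees

We first record the hybrid argument of Bennett et al. (1997) in the form suited to classically chosen leaves.

**Lemma 3.** *Consider any $T$-query algorithm. Suppose $x$ and $x'$ differ only on a set $B$ of leaves, and let $N_B$ count the queries to $B$. Then $\mathrm{TV}(P_x,P_{x'})\le2\Delta\,\mathbb E_x[N_B]$.*

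*Proof.* Let hybrid $j$ answer the first $j$ queries according to $x$ and the rest according to $x'$. Hybrids $j-1$ and $j$ differ only at query $j$, and only on histories that send this query to $B$. On such a history, the two unitaries differ by at most $2\Delta$ in norm.

The joint states of history and workspace after query $j$ are therefore within trace distance $2\Delta\,\mathbb P_x(\text{query }j\text{ goes to }B)$. Later operations are the same in both hybrids and cannot increase this distance. Summing over $j$ proves the claim. ∎

The next proof postpones reading a bit by following the common part of its two likelihoods. Related devices appear in composition theorems for randomized query complexity (Gavinsky et al. 2019, Ben-David et al. 2022).

**Lemma 4.** *For every leafwise $T$-query algorithm, there is a classical randomized decision tree that, on every $x$, has the same output distribution and reads at most $2\Delta T$ coordinates in expectation.*

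*Proof.* Along a history $w$, the unnormalized state is a tensor product over the leaves. So $w$ has probability $\prod_\ell q_\ell(w,x_\ell)$, where $q_\ell$ is the trace of the factor in register $\ell$. Put
$$\underline q_\ell(w)=\min\{q_\ell(w,1),\,q_\ell(w,-1)\}.$$

Suppose the step at $w$ acts on register $\ell$ and has outcomes $o$. All other factors are unchanged, and
$$\sum_oq_\ell(wo,x_\ell)=q_\ell(w,x_\ell),\qquad \sum_o\underline q_\ell(wo)\le\underline q_\ell(w).$$
The decision tree keeps the history $w$ and the set $S$ of coordinates it has read. It simulates the step by two rules.

1. If $\ell\notin S$, move to each $wo$ with probability $\underline q_\ell(wo)/\underline q_\ell(w)$. With the remaining probability, read $x_\ell$, add $\ell$ to $S$, and apply rule 2.
2. If $\ell\in S$, move to $wo$ with probability proportional to $q_\ell(wo,x_\ell)-\underline q_\ell(wo)$.

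We claim that the probability of arriving at $w$ with read set $S$ is
$$\prod_{k\notin S}\underline q_k(w)\prod_{k\in S}\big(q_k(w,x_k)-\underline q_k(w)\big). \tag{2}$$
This holds initially, when every $q_k$ equals $1$.

For the induction step, fix $S\setminus\{\ell\}$ and omit the unchanged factors. Rule 1 sends mass $\underline q_\ell(wo)$ to $wo$ with $\ell$ unread. The mass entering rule 2 is
$$\big(q_\ell(w,x_\ell)-\underline q_\ell(w)\big)+\Big(\underline q_\ell(w)-\sum_o\underline q_\ell(wo)\Big)=\sum_o\big(q_\ell(wo,x_\ell)-\underline q_\ell(wo)\big).$$
Rule 2 splits this mass as (2) requires. In particular, a zero denominator is reached with probability zero.

Summing (2) over $S$ shows that the final history has law $P_x$. Let $x^{(\ell)}$ be $x$ with coordinate $\ell$ flipped. Summing (2) over the sets containing $\ell$ gives
$$\mathbb P(\ell\text{ is read})=\sum_{w\text{ final}}\big[P_x(w)-P_{x^{(\ell)}}(w)\big]_+=\mathrm{TV}(P_x,P_{x^{(\ell)}}).$$
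By Lemma 3, these probabilities sum to at most $2\Delta T$. ∎

### B.2. The Hard Distribution

Heights are measured from the leaves. Nodes of height $2$ are called *cells*. Take $d$ large enough that $3\le h_0\le d-1$. For $h_0\le h\le d-1$, set
$$\beta_h=d^2b^{1-h/2},\qquad t_h=\lceil\lambda^h\rceil .$$
By the choice of $h_0$,
$$\Gamma:=\sum_{h=h_0}^{d-1}t_h\beta_h^2\le2b^2d^4\sum_{h\ge h_0}(\lambda/b)^h=O(d^{-5}). \tag{3}$$
In particular, every $\beta_h\le1/2$ for large $d$. The instance is drawn in three stages.

**Values.** Each node $s$ of height at least $3$ independently picks a uniform *special child* $\sigma(s)$. Set $y_{s_0}=1$. Give $\sigma(s)$ the sign $y_s$, and give the other children of $s$ the sign $-\kappa_s$. This is the Saks–Wigderson distribution.

Call $s$ *won* if $y_s=\kappa_s$, and *lost* otherwise. All children of a lost node are won. A won node has exactly one lost child, namely its special child.

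**Hints.** Each cell $u$ independently picks a uniform height $h\in\{h_0,\ldots,d-1\}$. Let $a(u)$ be its ancestor at that height. The cell then independently draws a sign $z_u$ with mean $\beta_hy_{a(u)}$.

**Leaves.** In cell $u$, all $b$ leaves under the first child receive the sign $y_u$. Under each other child, the first leaf receives $-\kappa_u$ and the other $b-1$ leaves receive $z_u$.

The first child of $u$ has minimax sign $y_u$, and the others have minimax sign $-\kappa_u$. Hence $u$ has minimax sign $y_u$, whatever its hint. By induction, every higher node $s$ has minimax sign $y_s$. The unique optimal move is $\sigma(s_0)$.

**Lemma 5.** *For large $d$, the instance lies in $\mathcal I_{d,\Delta}$ with probability at least $1-2Le^{-d^2/8}$.*

*Proof.* Condition on $\sigma$. The hints are then independent, and
$$\mathbb E[z_u]=\frac1{d-h_0}\sum_{j=h_0}^{d-1}\beta_j\,y_{u^{(j)}},$$
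where $u^{(j)}$ is the ancestor of $u$ at height $j$.

For a node $c$ of height $h\in[h_0,d-1]$, let $H_c$ be the sum of the hints of its $n=b^{h-2}$ cells. By Hoeffding's inequality and a union bound, with the stated probability all such nodes satisfy
$$|H_c-\mathbb EH_c|\le d\sqrt n/2 .$$

The signs of the children of a node $v$ of height at least $3$ sum to $y_v-(b-1)\kappa_v$. By induction, for $2\le j\le h$, the signs at height $j$ in the subtree of $c$ sum to $y_c$ plus a constant depending only on $j$ and $h$.

Now let $c,c'$ be children of a node $s$, of height $h$, with $y_c=1$ and $y_{c'}=-1$. In $\mathbb EH_c-\mathbb EH_{c'}$, the heights $j>h$ contribute zero and the heights $j<h$ contribute nonnegative amounts. Height $h$ contributes $2n\beta_h/(d-h_0)\ge2d\sqrt n$. Hence $H_c-H_{c'}\ge d\sqrt n$.

The leaf signs in cell $u$ sum to $by_u-(b-1)\kappa_u+(b-1)^2z_u$. The $y_u$ terms also favor $c$, and the $\kappa_u$ terms cancel. So for $d\ge\sqrt b$,
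$$\rho_c-\rho_{c'}\ge\frac{\Delta\,d\sqrt n}{b^h}=\frac d{\sqrt b}\cdot\frac{\Delta}{\sqrt{L_s}}\ge\frac\Delta{\sqrt{L_s}}.$$

This covers every node $s$ with $L_s>m_d$. A suboptimal child of $s$ has sign $-\kappa_s$ and has a sibling of sign $\kappa_s$, so Definition 3 holds. ∎

### B.3. Pruning with Weak Hints

**Lemma 6.** *Under the distribution of B.2, a randomized decision tree that reads $N$ leaves in expectation outputs $\sigma(s_0)$ with probability at most $1/b+O(N/\lambda^d+1/d)$.*

*Proof.* We strengthen the decision tree so that it *selects* cells, never the same one twice, and learns $(y_u,z_u)$ on selecting $u$. Condition on its internal randomness and on the map $a$, both of which are independent of $\sigma$. The claimed bound is affine in $N$. It therefore suffices to treat a deterministic tree and a fixed map $a$, with $N$ the expected number of selections.

Give each node $v$ of height $h\in[h_0,d-1]$ a *stream* of independent signs with mean $\beta_hy_v$. The $k$th selected cell with $a(u)=v$ receives the $k$th entry of this stream as its hint. Given $\sigma$, the hints assigned to $v$ are independent and identically distributed. So this does not change the joint law of $\sigma$ and the run.

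We use three definitions.

- A node $v$ of height $h$ is *exhausted* when the algorithm selects the $(t_h+1)$th cell assigned to it.
- The *spine* of $v$ is the path $v,\sigma(v),\sigma(\sigma(v)),\ldots$, ending at a cell.
- A node $v$ is *hit* at the first selection that either picks the cell on its spine or exhausts a node on its spine.

A selection that hits $v$ lies in the subtree of $v$. So siblings are hit at different times.

**Step 1: A child is nearly hidden until it is hit.** Fix a node $u$ of height at least $3$, with children $c_1,\ldots,c_b$. Condition on $\sigma(v)$ for all $v\ne u$. This fixes $y_u$ and the spines of the children. Suppose $u$ is won.

Let $\mathbb P_i$ be the law given $\sigma(u)=c_i$. Define an auxiliary law $\mathbb P_0$ as follows. Give all children of $u$ the sign $-\kappa_u$ and propagate these signs downward. Keep all other signs, including $y_u$, and draw the streams from the resulting signs. The signs under $\mathbb P_i$ and $\mathbb P_0$ differ exactly on the spine of $c_i$.

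Call an event *$i$-early* if it is determined by the run up to and including the selection that hits $c_i$, before that selection is answered. If $c_i$ is never hit, the event may depend on the whole run. Under both laws, such an event is the same function of two sets of variables:

- the streams off the spine of $c_i$, which have the same law under $\mathbb P_i$ and $\mathbb P_0$;
- the first $t_h$ entries of the stream at each height $h$ on that spine.

The log-likelihood ratio of these variables, in either direction, is a sum of independent terms. At most $t_h$ terms come from height $h$. Each has absolute value $\ln\frac{1+\beta_h}{1-\beta_h}\le3\beta_h$ and mean at most $3\beta_h^2$.

For large $d$, (3) gives $3\Gamma\le1/(2d)$. By Hoeffding's inequality, the sum then exceeds $1/d$ with probability at most
$$\exp\!\big(-1/(72d^2\Gamma)\big)\le\nu:=e^{-d^2}.$$
Thus every $i$-early event $F$ satisfies
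$$\mathbb P_i(F)\le e^{1/d}\,\mathbb P_0(F)+\nu,\qquad \mathbb P_0(F)\le e^{1/d}\,\mathbb P_i(F)+\nu. \tag{4}$$

**Step 2: Work at one node.** Continue with $u$ won. Let $p_k$ be the probability under $\mathbb P_0$ that at least $k$ children of $u$ are hit. Let $F_{i,k}$ be the event that $c_i$ is the $k$th child to be hit. Let $G_{i,k}$ be the event that at least $k$ children are hit and $c_i$ is not among the first $k$. Both events are $i$-early, and
$$\sum_i\mathbb P_0(F_{i,k})=p_k,\qquad\sum_i\mathbb P_0(G_{i,k})=(b-k)p_k .$$
Averaging (4) over $i$ and summing over $k$ gives
$$\mathbb P(\sigma(u)\text{ is hit})\le\frac{e^{1/d}}b\sum_{k=1}^bp_k+b\nu$$
and
$$\mathbb E[\#\text{ nonspecial children hit}]\ge\frac{e^{-1/d}}b\sum_{k=1}^b(b-k)p_k-b\nu .$$
Both $p_k$ and $b-k$ are nonincreasing in $k$. So Chebyshev's sum inequality gives $\sum_k(b-k)p_k\ge\frac{b-1}2\sum_kp_k$. Therefore
$$\mathbb E[\#\text{ nonspecial children hit}]\ge e^{-2/d}\,\frac{b-1}2\,\mathbb P(\sigma(u)\text{ is hit})-b^2\nu. \tag{5}$$

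If instead $u$ is lost, then $\sigma(u)$ affects no sign. It is therefore independent of which children are hit, and
$$\mathbb E[\#\text{ children hit}]=b\,\mathbb P(\sigma(u)\text{ is hit}). \tag{6}$$

**Step 3: The recursion.** At height $h$, define the following expected counts.

- $W_h$ and $X_h$ count the won and lost nodes that are hit.
- $W'_h$ and $X'_h$ count the won and lost nodes whose special child is hit.
- $E_h$ counts the exhausted nodes, with $E_h=0$ for $h<h_0$.

Remove the conditioning in (5) and (6), and sum over the $b^{d-h}$ nodes of height $h$. For $3\le h\le d-1$, this gives
$$X_{h-1}=W'_h,\qquad W_{h-1}\ge bX'_h+e^{-2/d}\,\frac{b-1}2\,W'_h-L\nu .$$
Set $\Phi_h=W_h+(b/\lambda)X_h$. By (1),
$$\Phi_{h-1}\ge e^{-2/d}\lambda\big(W'_h+(b/\lambda)X'_h\big)-L\nu .$$

If a node of height at least $3$ is hit, then it is exhausted or its special child is hit. Since $b/\lambda<2$, we have $\Phi_h\le W'_h+(b/\lambda)X'_h+2E_h$. Hence
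$$\lambda^h\Phi_h\le e^{2/d}\lambda^{h-1}(\Phi_{h-1}+L\nu)+2\lambda^hE_h .$$

A cell is hit only when it is selected, so $\Phi_2\le2N$. Each selection draws from exactly one stream, and an exhausted node of height $h$ accounts for more than $\lambda^h$ selections. So $\sum_h\lambda^hE_h\le N$. Iterating the recursion and using $b/\lambda>1$, we obtain
$$\mathbb P(\sigma(s_0)\text{ is hit})=X_{d-1}\le\Phi_{d-1}\le e^2\left(\frac{(2\lambda^2+2)N}{\lambda^{d-1}}+dL\nu\right). \tag{7}$$

**Step 4: The output.** Apply Step 1 to the root, which is won. The event that $c_i$ is output without ever being hit is $i$-early. These $b$ events are disjoint, so their $\mathbb P_0$-probabilities sum to at most $1$.

By (4), the algorithm outputs $\sigma(s_0)$ without hitting it with probability at most $e^{1/d}/b+\nu$. Adding (7) proves the lemma, because $dL\nu=d\,b^de^{-d^2}=O(1/d)$. ∎

### B.4. Proof of Theorem 3

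Lemma 4 turns a leafwise $T$-query algorithm into a decision tree with $N\le2\Delta T$. Lemma 6 bounds its success probability, and $\lambda^d=L^{\omega_b}$. Finally, condition the distribution on $\mathcal I_{d,\Delta}$. By Lemma 5, this changes every probability by at most $2Le^{-d^2/8}=O(1/d)$. ∎

### B.5. Proof of Theorem 4

Fix an instance $x\in\mathcal I_{d,\Delta}$ produced by the construction of B.2. Let $s^\star=\sigma(s_0)$, and let $s'$ be another root move. To *flip* a cell, negate the leaves under its first child. This negates the minimax sign of the cell.

Starting from a root move, walk down to a cell by taking the special child at each won node and any child at each lost node. Every sibling of a step from a node $s$ has sign $-\kappa_s$. So flipping the final cell negates the minimax sign of every node on the walk.

Won and lost nodes alternate along the $d-3$ steps of the walk. Each root move therefore has at least
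$$K=b^{\lfloor(d-3)/2\rfloor}\ge\sqrt L/b^2$$
cells that can be reached in this way. Form $K$ disjoint pairs, each with one such cell below $s^\star$ and one below $s'$. Flipping a pair gives an instance $x'$ in which $s'$ is better than $s^\star$ by $\sin2\Delta>\epsilon$.

Truncate the algorithm at $T$ queries, with a failure symbol as the output of unfinished runs. On $x$, it outputs $s^\star$ with probability at least $\mathbb P_x(\tau\le T)-\delta$. On each $x'$, it does so with probability at most $\delta$. Some pair receives at most $T/K$ queries in expectation on $x$. For this pair, Lemma 3 gives $\mathbb P_x(\tau\le T)-2\delta\le2\Delta T/K$. ∎

### B.6. Proof of Corollary 1

Part 1 follows from Theorem 2, because $g=\Delta$, $L\le\sqrt L/\Delta$, and $m_d$ is polylogarithmic in $L$. Part 2 follows from Theorem 4 with $T=\lfloor\sqrt L/(4b^2\Delta)\rfloor$.

For part 3, take $d\ge16C_b$ and truncate the algorithm at $T=\lfloor L^{\omega_b}/(16C_b\Delta)\rfloor$. The truncation succeeds with probability at least $\mathbb P(\tau\le T)-\delta$. Under the distribution of Theorem 3,
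$$\mathbb P(\tau\le T)\le\tfrac18+\tfrac12+\tfrac18=\tfrac34 .$$
The same bound therefore holds on some instance in its support. ∎

## Appendix C. Leafwise Simulation

### C.1. A Symmetric Phase Estimator

We use the sine-state estimator of Bužek et al. (1999).

**Lemma 7.** *For integers $n,D\ge1$, there is a procedure that makes $n$ queries to $R(\theta)$ and returns an angle $\widehat\theta$ with the following property. Every trigonometric polynomial $f:\mathbb R\to[0,1]$ of degree at most $D$ satisfies*
$$|\mathbb Ef(\widehat\theta)-f(\theta)|\le\frac{\pi^4D^2}{16n^2}.$$

*Proof.* The vector $(|0\rangle-i|1\rangle)/\sqrt2$ is an eigenvector of $R(\theta)$ with eigenvalue $e^{i\theta}$. With $n$ controlled queries, prepare
$$\sum_{j=0}^na_je^{ij\theta}|j\rangle,\qquad a_j=\sqrt{\frac2{n+2}}\,\sin\frac{\pi(j+1)}{n+2}.$$
Measure in the Fourier basis modulo an integer $M>n+D$. Each angle $\widehat\theta=2\pi l/M$ occurs with probability $K(\widehat\theta-\theta)/M$, where $K(\xi)=|\sum_ja_je^{ij\xi}|^2$.

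The product of $f$ and $K(\cdot-\theta)$ has degree less than $M$, so its grid average equals its average over the circle. Thus $\mathbb Ef(\widehat\theta)=\mathbb Ef(\theta+\xi)$, where $\xi$ has density $K/(2\pi)$ on $[-\pi,\pi]$.

This density is even, so $\mathbb E\xi=0$. Also $\mathbb E\cos\xi=\sum_ja_ja_{j+1}=\cos\frac\pi{n+2}$. Since $\xi^2\le\frac{\pi^2}2(1-\cos\xi)$ on $[-\pi,\pi]$, we get $\mathbb E\xi^2\le\pi^4/(4n^2)$.

Bernstein's inequality states that $\|p'\|_\infty\le D\|p\|_\infty$ for every trigonometric polynomial $p$ of degree at most $D$. Applying it twice to $f-1/2$ gives $\|f''\|_\infty\le D^2/2$. Taylor's theorem now proves the bound. ∎

### C.2. Proof of Theorem 5

**The simulator.** For each leaf $\ell$ and each $k\ge0$, let *epoch* $(\ell,k)$ consist of the queries of $A$ to $\ell$ numbered $2^k,\ldots,2^{k+1}-1$.

The simulator tracks the state of $A$ classically and samples its outcomes. When epoch $(\ell,k)$ begins, it applies Lemma 7 to leaf $\ell$ with
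$$D=2^{k+1},\qquad n=n_k=\left\lceil\sqrt{50\cdot2^kT/\eta}\right\rceil .$$
It then uses the known matrix $R(\widehat\theta)$ in place of $U_\ell$ throughout that epoch. This algorithm is leafwise.

**Cost.** Let $N_\ell$ be the number of simulated queries to $\ell$. Epoch $(\ell,k)$ begins only if $2^k\le N_\ell$. So the number of real queries is at most
$$\sum_\ell\sum_{k:\,2^k\le N_\ell}n_k\le\frac{\sqrt{50}+1}{1-2^{-1/2}}\sqrt{T/\eta}\,\sum_\ell\sqrt{N_\ell}\le30\,T\sqrt{\min\{L,T\}/\eta}.$$
The last step uses Cauchy–Schwarz over the at most $\min\{L,T\}$ queried leaves.

**Error.** Number the epochs in the order in which they begin. Let hybrid $j$ use estimated angles in the first $j$ epochs and true angles in all later ones. Hybrid $0$ is $A$, and hybrid $T$ is the simulator.

Fix a set of outputs. Until epoch $j$ begins, hybrids $j-1$ and $j$ both evolve exactly as the simulator does. Condition on the history up to that moment and on the earlier estimates. This determines whether epoch $j$ exists and, if so, its label $(\ell_j,k_j)$.

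Let $f(\varphi)$ be the conditional probability of the chosen output set when epoch $j$ uses the angle $\varphi$ and later epochs use true angles. Each continuation contains at most $2^{k_j}$ gates that depend on $\varphi$, and their entries are trigonometric polynomials of degree at most $1$. As in the polynomial method (Beals et al. 2001), $f$ is therefore a trigonometric polynomial of degree at most $2^{k_j+1}$. It takes values in $[0,1]$ for all real $\varphi$.

By Lemma 7, the conditional probabilities in the two hybrids differ by at most
$$\frac{\pi^4\,4^{k_j}}{4n_{k_j}^2}\le\frac{\eta\,2^{k_j}}{2T}.$$
Every conditioning is averaged under the same law, namely that of the simulator. Along every run of the simulator,
$$\sum_j2^{k_j}\le\sum_\ell2N_\ell\le2T .$$
Summing over $j$ bounds the total difference by $\eta$. ∎
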